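# The simple mode estimate under mixing of finitely many sites: sharp rates and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple estimate of the mode maximizes a kernel density estimate over the observations. Its known rate for spatial processes requires mixing between arbitrarily large sets of sites. We assume polynomial mixing only between sets containing at most $k$ sites in total, $k$ even. We also assume bounded pair densities, a peak index $\beta$, a power lower bound on the density near its mode, and a regular compactly supported kernel. Above an explicit mixing exponent, we bound the error probability of the estimate and determine the minimax rate. The simple estimate in $\mathbb R^d$ can be tuned to reach this rate if and only if $\beta d<k$, whereas an iterated version always reaches it. For power-shaped peaks with $k\ge4$ and $\beta d<k$, we obtain a sharp integral test for almost sure rates. For $k=2$, we find the minimax rate for every mixing exponent other than the lattice dimension.

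## 1. Introduction

Devroye (1979) proposed estimating the mode $\theta$ of a density on $\mathbb R^d$ by the observation at which a kernel estimate is largest. Abraham, Biau and Cadre (2003, 2004) studied this *simple estimate* for independent data. For such data, and a peak behaving like $\|x-\theta\|^s$, the minimax rate is $n^{-1/(d+2s)}$; see Donoho and Liu (1991), Dasgupta and Kpotufe (2014), and Arias-Castro, Qiao and Zheng (2022). Mokkadem and Pelletier (2003) proved laws of the iterated logarithm for smooth densities.

Kernel density estimation on $\mathbb Z^N$ was developed by Tran (1990) and Carbon, Tran and Wu (1997), and kernel mode estimation by Younso (2023). The closest work to ours is [S]. Its Theorem 3.3 states that the simple estimate based on $\hat n$ sites satisfies
$$\|\theta_n-\theta\|=O(b_n+\psi_n^\beta)\quad\text{a.s.},\qquad \psi_n=\big(\log\hat n/(\hat nb_n^d)\big)^{1/2}.\tag{1.1}$$
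There the field is stationary, and the density has bounded second derivatives and satisfies tail conditions. Mixing is imposed on all finite sets of sites, with an exponent of order at least $Nd^2$.

It is classical that the variance of a kernel estimate depends only on pairs of observations (Bosq, 1998). Locating a maximum requires control at many points simultaneously. We determine how many sites must be controlled jointly for this purpose. For a quadratic peak, under the assumptions of Section 2, the answer is as follows.

- Conditions on **pairs** of sites, with mixing exponent at least $2N$, give the independent-data rate $\hat n^{-1/(d+4)}$ in probability. No smaller exponent suffices, for any estimator.
- Under these conditions the simple estimate can attain this rate uniformly exactly when $d\le3$. With conditions on $k$ sites, the criterion is $d<2k$.
- If $k\ge4$ and $d<2k$, it attains the almost sure rate $((\log\hat n)^\gamma/\hat n)^{1/(d+4)}$ for every $\gamma>2/k$. This beats every rate furnished by (1.1), under weaker hypotheses.

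Section 2 describes the model and Section 3 states the results. Section 4 compares them with (1.1) and gives their limitations. Proofs are in Section 5.

## 2. Mode estimation for spatial processes

Let $(X_i)_{i\in\mathbb Z^N}$ be $\mathbb R^d$-valued variables with a common density $f$. Stationarity is not assumed. The field is observed on
$$I_n=\{i:1\le i_l\le n_l,\ l=1,\dots,N\},\qquad \hat n=n_1\cdots n_N.$$
As in [S], all ratios $n_l/n_{l'}$ are bounded by a fixed constant. For $0<b\le1$, put
$$f_{n,b}(x)=\frac1{\hat nb^d}\sum_{i\in I_n}K\Big(\frac{x-X_i}b\Big),\qquad \theta_{n,b}\in\operatorname*{arg\,max}_{x\in\{X_i:\,i\in I_n\}}f_{n,b}(x),$$
with ties broken measurably. Let $A(\varepsilon)=\{x:f(x)>f(\theta)-\varepsilon\}$.

Fix an even integer $k\ge2$, a constant $L\ge1$, and $\beta,s,\zeta>0$ with $\beta s\le1$. Write $\alpha(E,E')$ for the strong mixing coefficient between $\sigma(X_i,i\in E)$ and $\sigma(X_i,i\in E')$. Set $\tau=0$ if $\zeta\ge2N(k-1)$, and $\tau=4N/\zeta$ otherwise.

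**H1.** We have $L^{-1}\le f(\theta)=\max f\le L$, and
$$\operatorname{diam}A(\varepsilon)\le L\varepsilon^\beta\quad(0<\varepsilon\le1/L),\qquad f(x)\ge f(\theta)-L\|x-\theta\|^s\quad(x\in\mathbb R^d).$$

**H2.** For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $L^2$.

**H3.** $\alpha(E,E')\le L\operatorname{dist}(E,E')^{-\zeta}$ for disjoint nonempty sets with $|E|+|E'|\le k$.

**H4.** $K$ is a Lipschitz probability density vanishing outside the ball of radius $a\ge1$ about the origin. Either $k>d+1$, or its Fourier transform satisfies $\int\sup_{1\le z\le2}|\widehat K(z\omega)|\,d\omega<\infty$.

**H5.** $\zeta\ge2N$, $\zeta>N(k-1)$, and $d\tau<2s$.

Let $\mathcal P_k$ be the class of fields satisfying H1–H3.

**Remark 2.1.** When $\beta s=1$, H1 says that $f(\theta)-f(x)\asymp\|x-\theta\|^s$ near $\theta$; we call such a peak *power-shaped*. Nondegenerate smooth modes have $s=2$, and Laplace peaks have $s=1$. The Fourier condition in H4 holds for kernels of class $C^{d+1}$ and for products of triangular or Epanechnikov kernels. H5 holds whenever $\zeta\ge2N(k-1)$, and for $k=2$ it is just $\zeta\ge2N$. A field is *$k$-wise independent* if any $k$ of its variables are independent. Such a field, with $f\le L$, satisfies H2 and H3 for every $\zeta$.

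We also use an *iterated simple estimate*, which adapts the multiscale search of Arias-Castro, Qiao and Zheng (2022). Put
$$\lambda=4L(2a)^s,\qquad e_j=2^{-j}/L,\qquad h_j=(e_j/\lambda)^{1/s}.$$
Let $\vartheta_0=\theta_{n,h_0}$. For $j\ge1$, let $\vartheta_j$ maximize $f_{n,h_j}$ over the observations within distance $3Le_{j-1}^\beta$ of $\vartheta_{j-1}$. Set $\tilde\theta_n=\vartheta_J$, where $J=\lceil\log_2\hat n\rceil$. This estimate uses $L,\beta,s$, but neither $k$ nor $\zeta$.

The letters $c,C$ denote positive constants depending only on the fixed parameters and on $K$.

## 3. Main results

Define
$$R(t,b,\varepsilon)=\frac{G(\varepsilon)}{b^d(tb^d)^{k/2}},\qquad
G(\varepsilon)=\begin{cases}\varepsilon^{\beta d-k},&\beta d<k,\\ \log(e/\varepsilon),&\beta d=k,\\ 1,&\beta d>k.\end{cases}$$

**Theorem 3.1.** Assume H4.

(i) Under H1–H3 and H5, if $\hat nb^{d(1+\tau)}\ge1$ and $\lambda b^s\le\varepsilon\le1/L$, then
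$$\mathbb P\big(\|\theta_{n,b}-\theta\|>2L\varepsilon^\beta\big)\le CR(\hat n,b,\varepsilon).$$

(ii) Let $\beta s=1$, and let $f$ be any density satisfying H1. If $\hat nb^d\ge C\log(e\hat n)$ and $\lambda b^s\le\varepsilon\le c$, there is a strictly stationary $k$-wise independent field with density $f$ such that
$$\mathbb P\big(\|\theta_{n,b}-\theta\|>2L\varepsilon^\beta\big)\ge c\min\{1,R(\hat n,b,\varepsilon)\}.$$

The almost sure result is uniform over a range of bandwidths, so it also applies to data-driven choices in that range.

**Theorem 3.2.** Assume H4 and H5. Let $b(t)$ and $\varepsilon(t)$ be regularly varying with negative indices. Suppose that $b(t)^s=O(\varepsilon(t))$ and that $tb(t)^{d(1+\tau)}\ge(\log t)^{4N}$ for large $t$. Write $R(t)=R(t,b(t),\varepsilon(t))$.

(i) Under H1–H3, if $k\ge4$ and
$$\int^\infty R(t)\,\frac{dt}t<\infty,\tag{3.1}$$
then, for every $\Lambda\ge1$,
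$$\sup_{b(\hat n)/\Lambda\le b\le\Lambda b(\hat n)}\|\theta_{n,b}-\theta\|=O\big(\varepsilon(\hat n)^\beta\big)\quad\text{a.s.}$$
For $k=2$, the same holds with $R(t)(\log t)^{2N}$ in place of $R(t)$ in (3.1).

(ii) Suppose that $\beta s=1$, $\beta d<k$, $R(t)\to0$, and (3.1) fails. For every $f$ satisfying H1, there is a strictly stationary $k$-wise independent field with density $f$ such that
$$\limsup_{n\to\infty}\ \varepsilon(\hat n)^{-\beta}\|\theta_{n,b(\hat n)}-\theta\|=\infty\quad\text{a.s.}$$

**Corollary 3.1.** Assume H4, H5, $\beta s=1$ and $\beta d<k$. Let $f$ satisfy H1, let $\gamma>0$, and put
$$b_n=\big((\log\hat n)^\gamma/\hat n\big)^{1/(d+2s)}.$$
For $k\ge4$, the bound $\|\theta_{n,b_n}-\theta\|=O(b_n)$ a.s. holds for every field in $\mathcal P_k$ with density $f$ if and only if $\gamma>2/k$. For $k=2$, the condition $\gamma>2N+1$ is sufficient and $\gamma>1$ is necessary.

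Next we compare with all estimators $T$ based on $(X_i)_{i\in I_n}$. Put
$$\mathcal M_k(n,\varepsilon)=\inf_T\sup_{\mathcal P_k}\mathbb P(\|T-\theta\|>\varepsilon^\beta),\qquad
\chi=2+\frac ds+\frac{2d}k\Big(\frac1s-\beta\Big).$$

**Theorem 3.3.** Assume H4 and H5, and let $L$ be sufficiently large.

(i) For all $n$ and $0<\varepsilon\le c$,
$$\mathcal M_k(n,\varepsilon)\asymp\min\{1,(\hat n\varepsilon^\chi)^{-k/2}\}.$$
The estimate $\tilde\theta_n$ attains the upper bound for all these $\varepsilon$. The lower bound already holds over strictly stationary $k$-wise independent fields. In particular, the minimax rate is $\hat n^{-\beta/\chi}$.

(ii) There are deterministic bandwidths with $b_n\to0$, $\hat nb_n^d/\log\hat n\to\infty$ and
$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_k}\mathbb P\big(\|\theta_{n,b_n}-\theta\|>\Lambda\hat n^{-\beta/\chi}\big)=0\tag{3.2}$$
if and only if $\beta d<k$.

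For pairs of sites we can also treat slow mixing, including nonsummable coefficients.

**Theorem 3.4.** Let $k=2$ and $\zeta\ne N$. Assume H4, and let $L$ be sufficiently large. For all $n$ and $0<\varepsilon\le c$, we have $\mathcal M_2(n,\varepsilon)\asymp\min\{1,\rho_n(\varepsilon)\}$, where
$$\rho_n(\varepsilon)=\varepsilon^{-2-2d/s}\times
\begin{cases}\hat n^{-1}\big(\varepsilon^{\beta d}+\varepsilon^{d(\beta+1/s)(1-N/\zeta)}\big),&\zeta>N,\\ \hat n^{-\zeta/N},&\zeta<N.\end{cases}$$
The upper bound is attained by $\tilde\theta_n$.

## 4. Comparison and examples

**Comparison with (1.1).** In [S], the bound $\alpha(E,E')\le C(|E|+|E'|)^\xi\operatorname{dist}(E,E')^{-\zeta}$ is imposed on all finite sets. The bandwidths used there satisfy $b_n^2=o(\psi_n)$ and $\hat nb_n^{\zeta^*}\to\infty$, where
$$\zeta^*=\frac{d(\zeta+4N(d+1))}{\zeta-N(2\xi+3)}>0.$$
These two conditions force $\zeta^*\le d+4$, that is,
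$$\zeta\ge N\big(d(d+1)+(d+4)(2\xi+3)/4\big).\tag{4.1}$$
The kernel is Lipschitz and compactly supported, and the proofs there use that it is a probability density. Hence the hypotheses of [S] imply H1–H5 with $s=2$ and with $k\ge4$ the least even integer exceeding $d+1$.

Since $b_n^2=o(\psi_n)$, the bound (1.1) is always of larger order than $(\log\hat n/\hat n)^{2\beta/(d+4)}$. For $\beta=1/2$, Corollary 3.1 replaces $\log\hat n$ by $(\log\hat n)^\gamma$, for any $\gamma>2/k$, with no additional assumption. For power-shaped peaks with $\beta<1/2$, it raises the exponent of $1/\hat n$ to $2\beta/(2\beta d+4)$. It also covers $\beta>1/2$, which is incompatible with bounded second derivatives.

**Pairs of sites.** For $k=2$ and $\beta s=1$, the minimax rates are:

| Mixing exponent | Minimax rate |
|---|---|
| $\zeta\ge2N$ | $\hat n^{-1/(2s+d)}$ |
| $N<\zeta<2N$ | $\hat n^{-1/(2s+2dN/\zeta)}$ |
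| $0<\zeta<N$ | $\hat n^{-\zeta/(2N(s+d))}$ |

The classes grow as $\zeta$ decreases, so the first rate also fails at $\zeta=N$.

For example, take a Gaussian field with a common nondegenerate marginal. Suppose that the canonical correlations between $X_i$ and $X_j$, $i\ne j$, are bounded away from one and are $O(\|i-j\|^{-\zeta})$. The largest of them dominates $\alpha(\{i\},\{j\})$ (Kolmogorov and Rozanov, 1960), so H1–H3 hold with $k=2$. For $N=2$ and $d\le3$, the simple estimate therefore has rate $\hat n^{-1/(d+4)}$ in probability once $\zeta\ge4$. Condition (4.1) requires $\zeta\ge11.5$ for $d=1$ and $\zeta\ge21$ for $d=2$.

**Limitations.** We do not recover (1.1) in every case. For strongly undersmoothing bandwidths, or when $\beta s<1$, our rates can be slower. Theorems 3.1(ii) and 3.3(i) show that this is unavoidable over $\mathcal P_k$. For $k=2$, a logarithmic gap remains in Corollary 3.1, and the exact order at $\zeta=N$ is not determined.

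## 5. Proofs

### Moment bounds

The first lemma combines the usual cumulant method with the random signs used by Rio (2017, Chapter 1) to bound integrated variances.

**Lemma 5.1.** Assume $f\le L$, H2, H3 and H5, and let $0<q\le1$. Let $(g_Q)$ be a countable family of real Borel functions with $\sum_Q|g_Q|\le C$, each vanishing off a set of Lebesgue measure at most $Cq$. Put $S_Q(I)=\sum_{i\in I}(g_Q(X_i)-\mathbb Eg_Q(X_i))$. If $|I|=yt$ with $0<y\le1$, and $\Gamma=tq^{1+\tau}\ge1$, then
$$\sup_Q\mathbb ES_Q(I)^k+q\sum_Q\mathbb ES_Q(I)^k\le C(tq)^{k/2}\big(y^2+y\Gamma^{1-k/2}\big).\tag{5.1}$$

*Proof.* Let $2\le j\le k$. Denote by $\kappa_Q$ the joint cumulant of $g_Q(X_{i_1}),\dots,g_Q(X_{i_j})$, and by $\varrho$ the diameter of $\{i_1,\dots,i_j\}$. We claim that
$$\begin{aligned}|\kappa_Q|&\le Cq,&\textstyle\sum_Q|\kappa_Q|&\le C&&\text{if }\varrho=0,\\
|\kappa_Q|&\le Cq^2,&\textstyle\sum_Q|\kappa_Q|&\le C\varrho^{-\zeta}&&\text{if }\varrho>0.\end{aligned}\tag{5.2}$$

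Expand the cumulant into products of moments. Each product is at most $C\mathbb E|g_Q(X_{i_1})|$ in absolute value, which gives the first line. If $\varrho>0$, each product involves two distinct sites, in one factor or in two. It is then $O(q^2)$, by H2 or by $f\le L$.

For the last bound, split the sites into two nonempty groups at distance at least $\varrho/k$. The cumulant would vanish if the groups were independent. Factorizing its moments one at a time therefore bounds $|\kappa_Q|$ by a bounded number of terms $C|\operatorname{Cov}(U_Q,V_Q)|$. Here $U_Q$ and $V_Q$ are nonempty products of the $g_Q(X_{i_l})$ over the first and second group, respectively. In particular, $\sum|U_Q|\le C$ and $\sum|V_Q|\le C$.

Let $\iota_Q$ be the sign of $\operatorname{Cov}(U_Q,V_Q)$, and let $\eta_Q$ be independent fair signs. For any finite subfamily, the inequality $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$ and H3 give
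$$\sum_Q|\operatorname{Cov}(U_Q,V_Q)|=\mathbb E_\eta\operatorname{Cov}\Big(\sum_Q\eta_QU_Q,\sum_Q\eta_Q\iota_QV_Q\Big)\le C\varrho^{-\zeta}.$$
This proves (5.2), without using H5.

For $u\ge1$, at most $C|I|u^{N(j-1)}$ tuples in $I^j$ have diameter at most $u$. Sum (5.2) over dyadic ranges of $\varrho$, using $\zeta>N(k-1)$. The $j$th cumulant $\kappa_{j,Q}$ of $S_Q(I)$ then satisfies
$$\sum_Q|\kappa_{j,Q}|\le C|I|,\qquad
|\kappa_{j,Q}|\le C|I|\big(q+q^{2-2N(j-1)/\zeta}\big)\le C|I|q^{1-\tau(j-2)/2}.$$
The last step uses $\zeta\ge2N$ and the definition of $\tau$. Thus both $\sup_Q|\kappa_{j,Q}|$ and $q\sum_Q|\kappa_{j,Q}|$ are at most $Cy(tq)^{j/2}\Gamma^{1-j/2}$.

Finally, $\mathbb ES_Q(I)^k$ is a sum of products of cumulants, over the partitions of $\{1,\dots,k\}$ without singletons. The one-part partition gives the term $y\Gamma^{1-k/2}$ in (5.1). Every other partition carries a factor at most $y^2$. ∎

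Tile $\mathbb R^d$ by cubes $Q$ of side $b_0\le1$, and put
$$W_Q(I)=\sup_{x\in Q,\ b_0\le b\le2b_0}\Big|\sum_{i\in I}\Big\{K\Big(\frac{x-X_i}b\Big)-\mathbb EK\Big(\frac{x-X_i}b\Big)\Big\}\Big|.$$

**Lemma 5.2.** If H4 also holds, then (5.1) is valid for $W_Q(I)$, with $q=b_0^d$.

*Proof.* The $2ab_0$-neighbourhoods $Q^+$ of the cubes have bounded overlap and volume $O(q)$. By Lemma 5.1, it suffices to show that
$$W_Q(I)^k\le C\int S_{Q,\omega}(I)^k\,\nu(d\omega),\tag{5.3}$$
where $\nu$ is a fixed finite measure and $S_{Q,\omega}$ is the centred sum of a real function bounded in absolute value by $C\mathbf 1_{Q^+}$.

Write $x=x_Q+b_0u$ and $b=zb_0$, with $(u,z)\in[0,1]^d\times[1,2]$. Suppose first that $k>d+1$. Apply Morrey's inequality $\|F\|_\infty^k\le C\int(|F|^k+\|\nabla F\|^k)$ on this box to the centred kernel sum. The sum and its weak derivatives have the required form because $K$ is Lipschitz with compact support.

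Under the Fourier condition, use instead
$$K\Big(\frac{x-X}b\Big)=\mathbf 1_{Q^+}(X)\frac{z^d}{(2\pi)^d}\int\widehat K(z\omega)e^{\mathrm i\omega\cdot(x-X)/b_0}\,d\omega.$$
Separate the real and imaginary parts of $\mathbf 1_{Q^+}(X)e^{-\mathrm i\omega\cdot X/b_0}$. Jensen's inequality with the weight $\sup_z|\widehat K(z\omega)|$ gives (5.3). ∎

Write
$$\sigma=(\hat nb^d)^{-1/2},\qquad \Delta(U)=\sup_{x\in U}|f_{n,b}(x)-\mathbb Ef_{n,b}(x)|.$$
Let $\hat nb^{d(1+\tau)}\ge1$, and let $U$ be a ball of radius $r\ge b$. Lemma 5.2 and Markov's inequality give, for $u>0$,
$$\mathbb P(\Delta(U)>u)\le C(r/b)^d(\sigma/u)^k,\qquad \mathbb P(\Delta(\mathbb R^d)>u)\le Cb^{-d}(\sigma/u)^k.\tag{5.4}$$
For $k$-wise independent observations with a bounded density, we may take $\tau=0$.

### Fields with false peaks

The next lemma uses the standard duality between $k$-wise independent laws and polynomials of degree $k$; see Benjamini, Gurel-Gurevich and Peled (2012).

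**Lemma 5.3.** Let $m\ge1$, $0<\delta\le1$ and $0<\pi\le c_k\min\{1,(m\delta^2)^{-k/2}\}$, where $c_k=3^{-k}/2$. There are $k$-wise independent fair signs $\eta_1,\eta_2,\dots$ and an event of probability $\pi$, conditionally on which $\eta_1,\dots,\eta_m$ are independent with mean $\delta$.

On this event we call the sequence *active*.

*Proof.* Let $\mu_\delta$ be the product law on $\{-1,1\}^m$ with mean $\delta$. Let $P$ be a polynomial of degree at most $k$ that is nonnegative on this cube. With norms taken under $\mu_0$, Bonami's (1970) inequality $\|P\|_4\le3^{k/2}\|P\|_2$ and Hölder's inequality give $\|P\|_2\le3^k\mu_0(P)$. By the Walsh expansion and the Cauchy–Schwarz inequality,
$$\mu_\delta(P)\le\|P\|_2\Big(\sum_{j\le k}\frac{(m\delta^2)^j}{j!}\Big)^{1/2}\le\sqrt e\,3^k\max(1,m\delta^2)^{k/2}\mu_0(P).$$
Thus $\mu_0-\pi\mu_\delta$ is a positive functional on the polynomials of degree at most $k$. This space contains the constants, so by the M. Riesz extension theorem the functional is represented by a nonnegative measure $\mu'$ on the cube. The probability $\pi\mu_\delta+\mu'$ has the same moments as $\mu_0$ up to degree $k$. Sample from this mixture, call its first component active, and append independent fair signs. ∎

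**The construction.** A *cell* $e$ is a pair of nonnegative functions $v_e^+,v_e^-$, each with integral $w_e/2$. Suppose that $\sum_e(v_e^++v_e^-)\le f$. Give each cell a block side $\ell$ and parameters $(m,\delta,\pi)$ as in Lemma 5.3.

1. Label the sites independently, by $e$ with probability $w_e$, and by $*$ with the remaining probability.
2. For each side $\ell$ in use, tile $\mathbb Z^N$ by cubic blocks of that side, with an independent uniform shift.
3. For each cell $e$ and each of its blocks, take an independent sequence from Lemma 5.3. Assign its signs, in lexicographic order, to the sites of the block labelled $e$.
4. Draw the $X_i$ conditionally independently. Use the density proportional to $v_e^\pm$ for label $e$ and sign $\pm$, and the density proportional to $f-\sum_e(v_e^++v_e^-)$ for label $*$.

The field is strictly stationary. Given the labels and shifts, any $k$ assigned signs are independent and fair. Hence the field is $k$-wise independent with density $f$. If one cell $e$ receives independent signs of mean $\delta$ instead, the field remains stationary and $k$-wise independent, and its density becomes $f+\delta(v_e^+-v_e^-)$.

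Unless stated otherwise, cells designed for $I_n$ have
$$\ell=2\max_l n_l,\qquad m=\lceil10w_e\ell^N\rceil.\tag{5.5}$$
Then $\ell^N\asymp\hat n$, and $I_n$ lies in one block with probability at least $2^{-N}$. We say that $e$ *overflows* if it labels more than $m$ sites of that block. By the Markov and Chebyshev inequalities, this has probability at most $\min\{1/10,(w_e\ell^N)^{-1}\}$.

### Proof of Theorem 3.1

Let $B(u)$ be the closed ball of centre $\theta$ and radius $2Lu^\beta$.

**(i)** If $\lambda b^s\le u\le1/L$, then $2ab\le u^\beta$, and H1 gives
$$\mathbb Ef_{n,b}(x)\le f(\theta)-u\quad(x\notin B(u)),\qquad
\mathbb Ef_{n,b}(x)\ge f(\theta)-u/4\quad(\|x-\theta\|\le ab).\tag{5.6}$$
Let $u_l=2^l\varepsilon$ for $0\le l\le l^*$, where $l^*$ is the last index with $u_l\le1/L$. Suppose that
$$\Delta(B(u_l))\le u_l/8\quad(0\le l\le l^*),\qquad \Delta(\mathbb R^d)\le1/(8L).\tag{5.7}$$
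Then $f_{n,b}(\theta)>0$, so some observation lies within $ab$ of $\theta$. At this observation, $f_{n,b}\ge f(\theta)-3\varepsilon/8$. On $B(u_{l+1})\setminus B(u_l)$, $l<l^*$, we have $f_{n,b}\le f(\theta)-3u_l/4$. The same bound with $l=l^*$ holds outside $B(u_{l^*})$. Therefore $\theta_{n,b}\in B(\varepsilon)$.

By (5.4), the probability that (5.7) fails is at most
$$Cb^{-d}\sigma^k\Big(1+\sum_{l\le l^*}u_l^{\beta d-k}\Big)\le CR(\hat n,b,\varepsilon).$$

**(ii)** Write $R=R(\hat n,b,\varepsilon)$.

*Choice of cells.* For $u\ge\varepsilon$, consider the annulus
$$U(u)=\{x:C_1u^\beta<\|x-\theta\|<C_1(2u)^\beta\}.$$
If $C_1$ is large, it lies at distance more than $ab$ from $B(\varepsilon)$ and contains $\asymp u^{\beta d}b^{-d}$ pairs of balls $O_e^\pm$ of radius $2ab$, all disjoint. Since $\beta s=1$, we have $f\ge f(\theta)-C_2u$ on $U(u)$. Make each pair a cell, with
$$v_e^\pm=\tfrac12f(\theta)\mathbf 1_{O_e^\pm},\qquad \delta=2(C_2+3)u/f(\theta).$$
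This is permissible for $u\le c_1$, a small constant. Use (5.5), so that $m\asymp\sigma^{-2}$, and take the largest $\pi$ allowed by Lemma 5.3. When $\sigma\le Cu$,
$$\sum_{e\text{ in }U(u)}\pi_e\asymp b^{-d}\sigma^ku^{\beta d-k}.\tag{5.8}$$

*Effect of an active cell.* Let $\mathcal E$ be the event that $I_n$ lies in one block and some cell is active in that block. Condition on the shift and the activity indicators, on $\mathcal E$, and select an active cell $e$.

Modify the sample by continuing the signs of $e$ beyond index $m$ with independent signs of mean $\delta$, and by giving the other cells fresh independent fair signs. The modified sample is i.i.d. with density $f+\delta(v_e^+-v_e^-)\le2L$. Unless $e$ overflows, the two samples have the same observations in $O_e^+$ and within $ab$ of $B(\varepsilon)$.

Let $O$ be the ball of radius $ab$ concentric with $O_e^+$. The mean of the modified kernel estimate is at least $f(\theta)+3\varepsilon$ on $O$, and at most $f(\theta)$ on $B(\varepsilon)$. Let $\Delta'$ be its maximal deviation from this mean on $O\cup B(\varepsilon)$. If $\Delta'\le\varepsilon$, the estimate is positive at the centre of $O$, so $O$ contains an observation. Its value there exceeds all its values on $B(\varepsilon)$. Thus, under the conditioning,
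$$\mathbb P(\theta_{n,b}\in B(\varepsilon))\le\min(1/10,C\sigma^2)+\mathbb P(\Delta'>\varepsilon),\qquad \mathbb P(\Delta'>\varepsilon)\le CR,\tag{5.9}$$
where the second bound follows from (5.4).

*Conclusion.* Fix a small $c_0>0$. Increasing $\varepsilon$ shrinks the event in (ii), and $R$ is continuous and nonincreasing in $\varepsilon$. Without decreasing $\min(c_0,R)$, we may therefore assume that either $R\le c_0$ or $\varepsilon=c_1$. In both cases $\sigma\le C\varepsilon$. Use the cells of all the annuli $U(2^l\varepsilon)$ with $l\ge0$ and $2^l\varepsilon\le c_1$. By independence and (5.8), $\mathbb P(\mathcal E)\ge c\min(1,R)$.

It remains to check that $\mathbb P(\Delta'>\varepsilon)\le1/10$. If $R\le c_0$, this follows from (5.9). If $\varepsilon=c_1$, cover the $ab$-neighbourhood of $O\cup B(\varepsilon)$ by grid cubes of side $\eta b$, where $\eta$ is a small constant. There are $O(\hat n)$ of them. Bernstein's inequality and $\hat nb^d\ge C\log(e\hat n)$ show that, with probability at least $9/10$, all their empirical masses are within $\eta(\eta b)^d$ of their means. Since $K$ is Lipschitz, this gives $\Delta'\le C\eta\le c_1$. ∎

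### Proof of Theorem 3.2

**(i)** We use the Rademacher–Menshov dyadic decomposition. Consider all $n$ with $2^{j-1}<\max_l n_l\le2^j$, and put $t=2^{Nj}\asymp\hat n$. By regular variation, the relevant bandwidths lie in a bounded number of intervals $[b_0,2b_0]$ with $b_0\asymp b(t)$. Fix one of them.

Each $I_n$ is a disjoint union of dyadic subrectangles of $\{1,\dots,2^j\}^N$, with at most one of each shape. The shapes are indexed by $(l_1,\dots,l_N)\in\{0,\dots,j\}^N$. There are $1/y$ rectangles of a given shape, each with $yt$ sites, where $y=2^{-l_1-\dots-l_N}$.

The quantity $W_Q(I)$ is subadditive in $I$. Bound the $k$th power of a maximum over one shape by the sum of the $k$th powers, and apply Minkowski's inequality over shapes. For $W_Q^*=\max_nW_Q(I_n)$, Lemma 5.2 gives
$$\sup_Q\mathbb E(W_Q^*)^k+q\sum_Q\mathbb E(W_Q^*)^k\le C(tq)^{k/2}\Big(\sum_{\text{shapes}}(y+\Gamma^{1-k/2})^{1/k}\Big)^k.$$
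The inner sum is at most $C+(j+1)^N\Gamma^{1/k-1/2}$. For $k\ge4$ it is bounded, since $\Gamma\ge cj^{4N}$. For $k=2$ it is $O(j^N)$.

Thus (5.4) holds with a supremum over all these $n$ and $b$, at the cost of a factor $j^{2N}$ when $k=2$. Apply (5.7) with $\varepsilon$ a large constant multiple of $\varepsilon(t)$. The failure probability is $O(R(2^{Nj}))$, or $O(j^{2N}R(2^{Nj}))$ when $k=2$. It is summable by the integral condition and regular variation. The Borel–Cantelli lemma concludes.

**(ii)** Put $n^{(j)}=(2^j,\dots,2^j)$ and $R_j=R(2^{Nj})$, for $j$ large. Then $R_j\to0$ and $\sum R_j=\infty$. Define
$$\Lambda_j=\Big(\sum_{i\le j}R_i\Big)^{1/(k-\beta d)},\qquad u_j=\Lambda_j\,\varepsilon(2^{Nj}),\qquad R_j'=R\big(2^{Nj},b(2^{Nj}),u_j\big)=\frac{R_j}{\sum_{i\le j}R_i}.$$
We have $\Lambda_j\to\infty$, $\Lambda_{j+1}/\Lambda_j\to1$ and $R_j'\to0$. The Abel–Dini theorem gives $\sum R_j'=\infty$. Moreover, $u_{j+1}/u_j$ has a limit smaller than one. We can therefore restrict $j$ to the tail of an arithmetic progression on which $\sum R_j'$ still diverges, the annuli $U(u_j)$ are disjoint, and $\lambda b(2^{Nj})^s\le u_j\le c_1$.

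Build a single field by placing in each $U(u_j)$ the cells of the preceding proof, designed for $n^{(j)}$ and $b(2^{Nj})$. The corresponding events $\mathcal E_j$ are independent, and $\mathbb P(\mathcal E_j)\ge cR_j'$ by (5.8).

Repeat the argument for (5.9) with $\varepsilon=u_j$, conditioning on and modifying only stage $j$. The modified sample is now $k$-wise independent, which suffices for (5.4). Hence the events
$$\mathcal F_j=\{\theta_{n^{(j)},b(2^{Nj})}\notin B(u_j)\}$$
satisfy $\mathbb P(\mathcal E_j\setminus\mathcal F_j)=o(\mathbb P(\mathcal E_j))$.

Fix $x>0$, and take a finite stretch of indices over which $x\le\sum\mathbb P(\mathcal E_j)\le x+1$. Some $\mathcal F_j$ in the stretch occurs with probability at least $1-e^{-x}-o(1)$, as the stretch moves to infinity. Since $x$ is arbitrary, infinitely many $\mathcal F_j$ occur almost surely. As $\Lambda_j\to\infty$, this proves (ii). ∎

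### Proof of Corollary 3.1

Take $\varepsilon(t)=b(t)^s$ in Theorem 3.2. Then $R(t)=(\log t)^{-\gamma k/2}$, and the bandwidth condition follows from $d\tau<2s$. ∎

### Proof of Theorem 3.3

**(i), upper bound.** Suppose that $\vartheta_{j-1}\in B(e_{j-1})$. The search ball at step $j$ contains all points within $ah_j$ of $\theta$. It is contained in the ball $U_j$ of centre $\theta$ and radius $5Le_{j-1}^\beta$. If $\Delta(U_j)\le e_j/8$ at bandwidth $h_j$, then (5.6) shows as before that $\vartheta_j\in B(e_j)$. All later steps together move the estimate by at most $Ce_j^\beta$.

Choose $j_0$ with $e_{j_0}\asymp\varepsilon$, small enough that $\vartheta_{j_0}\in B(e_{j_0})$ implies $\|\tilde\theta_n-\theta\|\le\varepsilon^\beta$. We may assume that $\hat n\varepsilon^\chi$ exceeds a large constant. Then $j_0\le J$. Also $\hat nh_j^{d(1+\tau)}\ge1$ for $j\le j_0$, because $s\chi\ge d+2s>d(1+\tau)$.

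Step $0$ fails with probability at most $C\hat n^{-k/2}$, by Theorem 3.1(i). For $1\le j\le j_0$, (5.4) gives
$$\mathbb P(\Delta(U_j)>e_j/8)\le Ce_j^{\beta d-d/s}\big(\hat ne_j^{2+d/s}\big)^{-k/2}=C(\hat ne_j^\chi)^{-k/2}.$$
Summing this geometric sequence gives the upper bound.

**(i), lower bound.** Put $r=\varepsilon^\beta$ and $h=\varepsilon^{1/s}\le r$. Let
$$f_0(x)=Z^{-1}\big(1-(\|x\|-10r)_+^{1/\beta}\big)_+,$$
where $Z\asymp1$ normalizes the density. Inside its plateau, take two balls of radius $4r$ at distance $4r$ from each other. In each, place $M/2\asymp(r/h)^d$ pairs of balls of radius $h$, all disjoint, with centres $x_e^\pm$. Define
$$v_e^\pm(x)=Z^{-1}\big(1-\|x-x_e^\pm\|^s/h^s\big)_+,\qquad f_e=f_0+\varepsilon(v_e^+-v_e^-).$$
All cells have the same weight $w\asymp h^d$.

The density $f_e$ has mode $x_e^+$, and $f_e(x_e^+)-f_e(x)\le3\|x-x_e^+\|^s/Z$ everywhere. For $u\le\varepsilon/Z$, its level set $A(u)$ is a ball of radius $(Zu)^{1/s}\le(Zu)^\beta$. For $\varepsilon/Z<u\le1/Z$, it lies in a ball of radius $11(Zu)^\beta$. Thus H1 holds for large $L$.

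Apply the construction to $f_0$, with (5.5), $\delta=\varepsilon$ and
$$\pi=c_k\min\{M^{-1},(m\varepsilon^2)^{-k/2}\}.$$
Let $\mathbb P_e$ be the law obtained when cell $e$ receives independent signs of mean $\varepsilon$. It is stationary and $k$-wise independent, with density $f_e$.

For $e'\ne e$, consider under $\mathbb P_e$ the event that

- $I_n$ lies in one block;
- among the cells other than $e$, only $e'$ is active in that block;
- neither $e$ nor $e'$ overflows.

Let $\mu_{e,e'}$ be the subprobability law of the sample on this event. Its mass is at least $2^{-N}\frac45\pi(1-\pi)^{M-2}\ge c\pi$. On the event, both $e$ and $e'$ use independent signs of mean $\varepsilon$, and every other sequence is conditioned to be inactive. Consequently,
$$\mu_{e,e'}=\mu_{e',e}.$$

For fixed $e$, these events are disjoint as $e'$ varies. If $e$ and $e'$ belong to different large balls, no point is within $r$ of both modes. Hence every estimator $T$ satisfies
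$$\sum_e\mathbb P_e(\|T-x_e^+\|>r)\ge c(M/2)^2\pi.$$
Dividing by $M$, we get
$$\mathcal M_k(n,\varepsilon)\ge cM\pi.\tag{5.10}$$
Since $M\asymp\varepsilon^{\beta d-d/s}$ and $m\le1+C\hat n\varepsilon^{d/s}$, the right side is at least $c\min\{1,(\hat n\varepsilon^\chi)^{-k/2}\}$. This lower bound does not use H5.

**(ii)** If $\beta d<k$, apply Theorem 3.1(i) with $b=\hat n^{-1/(s\chi)}$ and $\varepsilon=\Lambda\hat n^{-1/\chi}$, where $\Lambda\ge\lambda$. Then $R=\Lambda^{\beta d-k}$, which gives (3.2).

Now let $\beta d\ge k$, and suppose that $b=b_n$ satisfies all the conditions in (ii). The density proportional to $g_0(x)=(1-\|x\|^{1/\beta})_+$ satisfies H1 both with exponent $s$ and with exponent $1/\beta$. Theorem 3.1(ii), applied with a fixed small $\varepsilon$, forces
$$b^{-d}\sigma^k=\big(\hat nb^{d(k+2)/k}\big)^{-k/2}\longrightarrow0.\tag{5.11}$$
Since $s\chi=d(k+2)/k+2s(1-\beta d/k)\le d(k+2)/k$, it follows that $b^s\hat n^{1/\chi}\to\infty$. We show that such a bandwidth misses a narrow peak.

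Let $\varepsilon=\Lambda_1b^s$, choose $x_0$ with $\|x_0\|=\varepsilon^\beta$, and put
$$g(x)=\max\{g_0(x),\,1+\varepsilon-\Lambda_2\|x-x_0\|^s\}.$$
We have $1-g_0(x)\le2^{1/\beta}(\varepsilon+\|x-x_0\|^s)$. For large $\Lambda_2$, it follows that $0\le g-g_0\le C\varepsilon$, and that $g=g_0$ outside a ball of radius $C(\varepsilon/\Lambda_2)^{1/s}$ about $x_0$. With $K_b=b^{-d}K(\cdot/b)$, we obtain
$$0\le K_b*(g-g_0)\le C\varepsilon(\Lambda_1/\Lambda_2)^{d/s}.$$
These constants do not depend on $\Lambda_1,\Lambda_2$ or $L$. Put $c'=4^{-1/\beta}$. Choosing first $\Lambda_1$ and then $\Lambda_2$ large gives
$$K_b*g(x)\ge1-\tfrac14c'\varepsilon\quad(\|x\|\le ab),\qquad
K_b*g(x)\le1-\tfrac34c'\varepsilon\quad(\|x-x_0\|\le\varepsilon^\beta/2).$$

The density $g/\int g$ has mode $x_0$ and satisfies H1 when $L$ is large. Indeed, $g(x_0)-g(x)\le\Lambda_2\|x-x_0\|^s$. The level set of $g$ at depth $u$ is a ball of radius $(u/\Lambda_2)^{1/s}$ for $u\le\varepsilon$, and has diameter $O(u^\beta)$ for $\varepsilon<u\le1$.

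Take an i.i.d. field with this density. By (5.4) and (5.11), the deviation $\Delta$ on the two balls above is $o_{\mathbb P}(\varepsilon)$. So, with probability tending to one, some observation within $ab$ of the origin has a larger estimated density than every point within $\varepsilon^\beta/2$ of $x_0$. The error then exceeds $\varepsilon^\beta/2$, which is of larger order than $\hat n^{-\beta/\chi}$. This contradicts (3.2). ∎

### Proof of Theorem 3.4

**Upper bound.** Bounds (5.2) and (5.3) hold for every $\zeta>0$. For any $M'$ cubes of side $b$, with $q=b^d$, they give
$$\sum_Q\mathbb EW_Q(I_n)^2\le C\hat n\Big(M'q+\sum_{0<\|i\|\le C\hat n^{1/N}}\min\{M'q^2,\|i\|^{-\zeta}\}\Big).$$
At step $j\ge1$ of the iteration, $q\asymp e_j^{d/s}$ and $M'q\asymp e_j^{\beta d}$. The inner sum is $O((M'q^2)^{1-N/\zeta})$ for $\zeta>N$, and $O(\hat n^{1-\zeta/N})$ for $\zeta<N$. Dividing by $(\hat nqe_j)^2$ gives $\mathbb P(\Delta(U_j)>e_j/8)\le C\rho_n(e_j)$.

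At step $0$, the summed bounds in (5.2) show that (5.7) fails with probability $O(\hat n^{-\min(1,\zeta/N)})$. The function $\rho_n$ is a sum of negative powers of $\varepsilon$, and $\rho_n(\varepsilon)\ge(\hat n\varepsilon^2)^{-1}$. We conclude as in the proof of Theorem 3.3(i).

**Lower bound.** Keep the cells and the densities $f_e$ of that proof. We change only the way signs are generated. In both variants below, the sign $\eta_{i,e}$ that site $i$ would receive under label $e$ is generated independently of the labels, and independently for different cells. Given the shift, the density of $(X_i,X_j)$ minus the product of its marginals is therefore
$$\sum_e\operatorname{Cov}(\eta_{i,e},\eta_{j,e})\,(v_e^+-v_e^-)\otimes(v_e^+-v_e^-).\tag{5.12}$$
The cells have disjoint supports, so H2 holds for large $L$. Also $\|v_e^+-v_e^-\|_1=w$.

*Case $\zeta>N$.* The first term of $\rho_n$ is the lower bound already proved. For the second, put $p=\lceil(Mw^2)^{-1/\zeta}\rceil$, and let $\ell$ be the least multiple of $p$ with $\ell\ge2\max_l n_l$. Divide each block into
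$$m=(\ell/p)^N\le C(1+\hat n/p^N)$$
sub-blocks of side $p$. Assign the signs of each sequence to sub-blocks rather than to individual sites. Use $\delta=\varepsilon$ and $\pi=c_2\min\{M^{-1},(m\varepsilon^2)^{-1}\}$, with $c_2$ from Lemma 5.3. Under $\mathbb P_e$, the sub-block signs of cell $e$ are independent with mean $\varepsilon$.

Expression (5.12) vanishes for sites in different sub-blocks. Otherwise its $L^1$ norm is at most $Mw^2\le Cp^{-\zeta}\le C\|i-j\|^{-\zeta}$. Averaging over the shift gives H3 for large $L$. The proof of (5.10) applies, with no overflow condition needed, and yields
$$\mathcal M_2(n,\varepsilon)\ge c\min\Big\{1,\frac{Mp^N}{\hat n\varepsilon^2}\Big\}.$$
Here $Mp^N\asymp w^{-2}(Mw^2)^{1-N/\zeta}$, $w\asymp\varepsilon^{d/s}$ and $Mw^2\asymp\varepsilon^{d(\beta+1/s)}$. This is the second term.

*Case $\zeta<N$.* Take $\ell=2\max_l n_l$, and define $\pi$ by
$$M\pi=\tfrac14\min\{1,\hat n^{-\zeta/N}\varepsilon^{-2}w^{-2}\}.$$
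For each cell and block, draw independently a value $z\in\{1,-1,0\}$ with probabilities $\pi,\pi,1-2\pi$. Given $z$, let the signs in that block be independent with mean $\varepsilon z$. Call the cell active when $z=1$. Under $\mathbb P_e$, cell $e$ has $z=1$ in every block.

Expression (5.12) vanishes for sites in different blocks. Within a block, its $L^1$ norm is at most $2M\pi\varepsilon^2w^2\le C\ell^{-\zeta}$. Thus H3 holds for large $L$. The proof of (5.10) applies again and gives $\mathcal M_2(n,\varepsilon)\ge cM\pi\ge c\min\{1,\rho_n(\varepsilon)\}$. ∎

## References

[S] The source paper on the simple mode estimate for spatial processes (running title *Simple mode of a density*), Theorems 3.1–3.3.

Abraham, C., Biau, G. and Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *Canad. J. Statist.* 31, 23–34.

Abraham, C., Biau, G. and Cadre, B. (2004). On the asymptotic properties of a simple estimate of the mode. *ESAIM Probab. Stat.* 8, 1–11.

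Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* 16; arXiv:2104.07870.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 335–402.

Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer.

Carbon, M., Tran, L. T. and Wu, B. (1997). Kernel density estimation for random fields. *Statist. Probab. Lett.* 36, 115–125.

Dasgupta, S. and Kpotufe, S. (2014). Optimal rates for $k$-NN density and mode estimation. *Adv. Neural Inf. Process. Syst.* 27, 2555–2563.

Devroye, L. (1979). Recursive estimation of the mode of a multivariate density. *Canad. J. Statist.* 7, 159–167.

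Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 204–208.

Mokkadem, A. and Pelletier, M. (2003). The law of the iterated logarithm for the multivariate kernel mode estimator. *ESAIM Probab. Stat.* 7, 1–21.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Tran, L. T. (1990). Kernel density estimation on random fields. *J. Multivariate Anal.* 34, 37–53.

Younso, A. (2023). On the consistency of mode estimate for spatially dependent data. *Metrika*, doi:10.1007/s00184-022-00879-w.
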